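# The Exact Dependence of Planning Loss on Horizon and Model Accuracy in Large Random MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that plans in an estimated model often does better with a smaller discount factor than the one by which it is judged. Existing explanations rest on upper bounds or worst cases. We compute the loss itself. For random Markov decision processes with many states and actions, built over an arbitrary finite structure and subject to arbitrary model errors that are independent across state-action pairs, the planning loss converges to an explicit discounted sum of relative entropies. The limit is the same for Gaussian, exponential and Gumbel rewards.

For unstructured random MDPs the formula has three consequences. Shortening the horizon is exactly empirical risk minimization under a complexity constraint. When all pairs share a probability profile and each is sampled $n$ times, the optimal horizon satisfies $1/L^*=1/L_{\rm eval}+\kappa/n+O(n^{-2})$ with an explicit $\kappa>0$. Finally, a shortened horizon is Bayes-optimal at every sample size if and only if the transitions are Dirichlet.

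**Keywords:** Reinforcement learning; planning horizon; exact learning curves

## 1. INTRODUCTION

Jiang, Kulesza, Singh and Lewis [1] separated the horizon that defines an agent's objective from the horizon that it uses for planning. On randomly generated MDPs they found that a longer planning horizon improves performance in the estimated model, while performance in the true MDP first rises and then falls. The best horizon grew with the amount of data. They explained these findings by treating the horizon as a complexity parameter and proving generalization bounds.

The minimizer of a bound need not minimize the loss. Later work has determined the worst-case loss up to constant factors [7, 8], but a worst case does not describe the curves that were observed. It does not tell us what the loss at a given horizon is, which horizon is best, or whether some other treatment of the data would do better.

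We answer these questions for random MDPs with many states and actions. Our main theorem gives the limiting loss of any planner with a linear Bellman backup, for any joint distribution of the true and estimated transitions of a state-action pair. The problem is solvable because, given the planner's value at a state, the action that it selects is an exponentially tilted version of a typical action. In the limit the tilt does not depend on that value. Selection bias can therefore be followed along the whole of the true trajectory.

Section 2 defines the setting and Section 3 states the formula. Sections 4, 5 and 6 apply it to complexity, to the optimal horizon and to Bayes optimality.

## 2. PRELIMINARIES: RANDOM MDPS

We write $V^\pi$ and $V^*$ for values in the true MDP under the evaluation discount $\gamma_{\rm eval}\in(0,1)$. A discount $\gamma$ corresponds to the horizon $L=1/(1-\gamma)$.

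**Ensembles.** Fix a finite set $\mathcal X$ of *types*. The MDP has $N$ states of each type and $A$ actions per state. For each state-action pair whose state has type $x$, we independently draw:

- a *mark* $\omega\sim\nu_x$, which contains a reward offset $r$, a probability vector $(p_j)_{j\ge1}$ and types $(x_j)_{j\ge1}$;
- for each $j$, an independent successor $s_j$, uniform among the states of type $x_j$;
- an independent real number $\xi$ with density $f_A$.

The pair has reward $r+\xi$ and leads to $s_j$ with probability $p_j$. The noise $\xi$ is drawn once and is a known part of the reward function.

An ensemble is *unstructured* if it has one type and $r=0$. The RANDOM-MDP transitions of [1] are of this kind, up to a vanishing probability of repeated successors.

**Planners.** The mark also specifies what the planner believes: an offset $\hat r$, and weights $w_j\ge0$ with $\sum_jw_j\le\gamma$ for a constant $\gamma<1$. We assume $|r|,|\hat r|\le B$. The planner solves

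$$\widehat V(s)=\max_a\Big[\hat r+\xi+\sum_jw_j\widehat V(s_j)\Big], \tag{1}$$

and its policy $\pi$ takes the action with the highest bracketed *score*.

The joint law of $(r,p,\hat r,w)$ is arbitrary, so the model may overlook transitions or invent them. *Certainty equivalence with guidance discount $\gamma$* is the case $w_j=\gamma\hat p_j$ for an estimated probability vector $\hat p$. In the *$n$-sample model*, $\hat r=r$ and $\hat p$ is the empirical distribution of $n$ draws from $p$. Count-based penalties and state-dependent discounts also have the form (1).

**Reward noise.** We assume that $f_A$ is log-concave and that

$$Af_A(u)\to e^{-u}\quad\text{for every }u,\text{ as }A\to\infty. \tag{2}$$

This chooses units in which the best few rewards at a state are of order one. It holds for standard exponential or Gumbel variables minus $\log A$. It also holds for $b(\zeta-b)$, where $\zeta$ is standard normal with density $\varphi$ and $A\varphi(b)=b$. Rescaling or shifting all rewards does not change a certainty-equivalence policy.

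**Evaluation.** The planning loss at a fixed start state $s$ is $\mathbb E[V^*(s)-V^\pi(s)]$, averaged over the MDP and the model. Throughout, $\lim$ means $\lim_{A\to\infty}\lim_{N\to\infty}$. Limits in $n$ or $\gamma_{\rm eval}$ are taken afterwards.

## 3. EXACT PLANNING LOSS

Let $\mathbb P_x$ be the joint law of a mark $\omega\sim\nu_x$ and independent standard Gumbel variables $G_1,G_2,\dots$. Recall that $\mathbb Ee^{wG}=\Gamma(1-w)$ for $w<1$ and that $\mathbb EG=c_E$, Euler's constant. Let $\psi=\Gamma'/\Gamma$. The equation

$$v(x)=\log\mathbb E_x\Big[e^{\hat r+\sum_jw_jv(x_j)}\prod_j\Gamma(1-w_j)\Big] \tag{3}$$

has a unique solution, since its right side is a $\gamma$-contraction in the supremum norm. Define probability laws $\mathbb Q_x$ and a transition matrix $K$ on types by

$$\frac{d\mathbb Q_x}{d\mathbb P_x}=\exp\Big(\hat r+\sum_jw_j\big(v(x_j)+G_j\big)-v(x)\Big),\qquad K(x,x')=\mathbb E_{\mathbb Q_x}\sum_{j:\,x_j=x'}p_j .$$

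Let $v^*$ and $\mathbb Q^*_x$ be the same objects for the planner that knows the truth, which has $\hat r=r$ and $w=\gamma_{\rm eval}\,p$.

**Theorem 1.** *Let $D(x)=\mathrm{KL}(\mathbb Q_x\,\|\,\mathbb Q_x^*)$. For every ensemble, every planner of the form (1) and every start state $s$ of type $x$,*

$$\lim\mathbb EV^*(s)=v^*(x)+c_E,\qquad \lim\mathbb E\big[V^*(s)-V^\pi(s)\big]=\big[(I-\gamma_{\rm eval}K)^{-1}D\big](x). \tag{4}$$

Appendix A contains the proof. The law $\mathbb Q_x$ describes the action that the planner selects, and $G_j$ measures how unusually good successor $j$ looks. At each step the agent pays the relative entropy between the selection that it makes and the one that it should make.

The Gumbel variables can be integrated out. Under $\mathbb Q_x$, given the mark, the variables $e^{-G_j}$ are independent $\mathrm{Gamma}(1-w_j)$. Thus $G_j$ has mean $-\psi(1-w_j)$ and variance $\psi'(1-w_j)$, and

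$$D(x)=v^*(x)-v(x)+\mathbb E_{\mathbb Q_x}\Big[\hat r-r+\sum_j\Big(w_jv(x_j)-\gamma_{\rm eval}p_jv^*(x_j)-(w_j-\gamma_{\rm eval}p_j)\psi(1-w_j)\Big)\Big].$$

**Overfitting as risk seeking.** Any finite MDP with rewards $r_0$ and transitions $P_0$ can supply the structure. Use its states as types. Let each action copy a uniformly chosen base action $u$, with offset $r_0(x,u)/\tau$, so that $\tau>0$ is the relative size of the reward noise. Give the action $b$ equally likely successors whose types are drawn independently from $P_0(\cdot\mid x,u)$.

As $b\to\infty$, the $n$ sampled successors are distinct with probability tending to one, and the expectation in (3) factorizes. Up to an additive constant, $\tau v$ converges to the solution $W$ of

$$W(x)=\tau\log\sum_ue^{q(x,u)/\tau},\qquad q(x,u)=r_0(x,u)+n\tau\log\sum_{x'}P_0(x'\mid x,u)\,e^{\gamma W(x')/(n\tau)}. \tag{5}$$

The planner selects a copy of $u$ with probability proportional to $e^{q(x,u)/\tau}$. Certainty equivalence from $n$ samples therefore behaves like an agent that knows $P_0$ and seeks risk with coefficient $1/(n\tau)$.

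## 4. HORIZON & RELATIVE ENTROPY

In Sections 4–6 the ensemble is unstructured. Define the estimated and true continuation terms

$$\widehat Y=\sum_j\hat p_jG_j,\qquad Y=\sum_jp_jG_j,$$

and put $\Phi(\gamma)=\log\mathbb Ee^{\gamma\widehat Y}$ and $\Phi^*(\gamma)=\log\mathbb Ee^{\gamma Y}$.

Certainty equivalence with known rewards has the tilt $d\mathbb Q_\gamma/d\mathbb P=e^{\gamma\widehat Y-\Phi(\gamma)}$. A subscript $\gamma$ denotes moments under $\mathbb Q_\gamma$. By Theorem 1, its loss multiplied by $1-\gamma_{\rm eval}$ is

$$\ell(\gamma)=\mathbb E_\gamma\big[\gamma\widehat Y-\gamma_{\rm eval}Y\big]-\Phi(\gamma)+\Phi^*(\gamma_{\rm eval}). \tag{6}$$

For any planner whose offset and weights are functions of the mark, define its *complexity* as $\mathcal C=\mathrm{KL}(\mathbb Q\|\mathbb P)$. Its *test value* is $J=(1-\gamma_{\rm eval})\lim\mathbb EV^\pi(s)$. Its *training value* $\widehat J$ is the same quantity when the policy is run with transitions $\hat p$.

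**Theorem 2.** *For every joint law of $(p,\hat p)$:*

1. *The complexity $\mathcal C(\gamma)$ of certainty equivalence is zero at $\gamma=0$ and strictly increasing.*
2. *For $0<\gamma\le\gamma_{\rm eval}$, guidance discount $\gamma$ maximizes the training value among all planners of the form (1) with complexity at most $\mathcal C(\gamma)$.*
3. *The training value and the loss have derivatives*

$$\widehat J'(\gamma)=(\gamma_{\rm eval}-\gamma)\operatorname{Var}_\gamma\widehat Y,\qquad \ell'(\gamma)=\gamma\operatorname{Var}_\gamma\widehat Y-\gamma_{\rm eval}\operatorname{Cov}_\gamma(\widehat Y,Y). \tag{7}$$

Claims 1 and 2 make the analogy in [1] exact. The horizon indexes nested classes, and planning is empirical risk minimization within each class. Claim 3 shows that the training curve is monotone up to $\gamma_{\rm eval}$. It also shows that any positive optimal discount satisfies

$$\gamma^*=\gamma_{\rm eval}\cdot\frac{\operatorname{Cov}_{\gamma^*}(\widehat Y,Y)}{\operatorname{Var}_{\gamma^*}\widehat Y}.$$

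The measure of model accuracy that sets the horizon is thus the regression slope of true on estimated continuation values, among the actions that the planner selects.

PROOF OF THEOREM 2. With one type, $d\mathbb Q^*/d\mathbb P=e^{\gamma_{\rm eval}Y-\Phi^*(\gamma_{\rm eval})}$ and $(1-\gamma_{\rm eval})v^*=\Phi^*(\gamma_{\rm eval})$. Theorem 1, applied once as stated and once with $\hat p$ as the true transitions, gives

$$J=(1-\gamma_{\rm eval})c_E+\gamma_{\rm eval}\mathbb E_{\mathbb Q}Y-\mathcal C,\qquad \widehat J=(1-\gamma_{\rm eval})c_E+\gamma_{\rm eval}\mathbb E_{\mathbb Q}\widehat Y-\mathcal C. \tag{8}$$

We have $\mathcal C(\gamma)=\gamma\Phi'(\gamma)-\Phi(\gamma)$, so $\mathcal C'(\gamma)=\gamma\operatorname{Var}_\gamma\widehat Y$. This proves claim 1, and differentiating (8) proves claim 3.

For any planner, $0\le\mathrm{KL}(\mathbb Q\|\mathbb Q_\gamma)=\mathcal C-\gamma\mathbb E_{\mathbb Q}\widehat Y+\Phi(\gamma)$. Hence

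$$\gamma_{\rm eval}\mathbb E_{\mathbb Q}\widehat Y-\mathcal C\le\Big(\frac{\gamma_{\rm eval}}\gamma-1\Big)\mathcal C+\frac{\gamma_{\rm eval}}\gamma\Phi(\gamma).$$

The right side is nondecreasing in $\mathcal C$, and equality holds at $\mathbb Q_\gamma$. This proves claim 2. □

Not every model error calls for a shorter horizon. Suppose that $\hat p=p$ and that the reward error $\hat r$ is independent of $p$. The tilt then factorizes, and the reward error adds a constant to the loss. The optimal discount remains $\gamma_{\rm eval}$, however large that error is.

## 5. OPTIMAL PLANNING HORIZON

We now use the $n$-sample model. Let $L^*$ be the horizon of any minimizer of $\ell$ on $[0,1)$, and let

$$\rho_n=\mathbb E\sum_jp_j^{n+1}\Big/\,\mathbb E\sum_jp_j^n .$$

This is the probability that a further sample agrees with $n$ unanimous ones. It is less than one unless transitions are almost surely deterministic.

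**Theorem 3.**

1. *Fix $n$ and suppose that $\rho_n<1$. Then $L^*$ is bounded uniformly in $\gamma_{\rm eval}$. Moreover,*

$$\ell(\gamma_{\rm eval})=(1-\rho_n+o(1))L_{\rm eval}\ \text{ as }L_{\rm eval}\to\infty,\qquad\text{while}\qquad \ell(0)\le\log L_{\rm eval}.$$

2. *Suppose that every pair has the same probabilities $p_1,\dots,p_b$, all less than one. Put*

$$\beta(\gamma)=\sum_jp_j(1-p_j)\psi'(1-\gamma p_j)+\tfrac12\sum_{i,j}p_ip_j\big(\psi(1-\gamma p_i)-\psi(1-\gamma p_j)\big)^2 .$$

*Then, as $n\to\infty$, uniformly over $\gamma_{\rm eval}\in[\tfrac12,1)$,*

$$\frac1{L^*}=\frac1{L_{\rm eval}}+\frac\kappa n+O(n^{-2}),\qquad \kappa=\gamma_{\rm eval}\,\frac{\beta(\gamma_{\rm eval})+\gamma_{\rm eval}\beta'(\gamma_{\rm eval})}{\sum_jp_j^2\,\psi'(1-\gamma_{\rm eval}p_j)}. \tag{9}$$

*On that range, $\kappa$ is bounded above and bounded away from zero.*

The proof is in Appendix B. By claim 1, planning with a long true horizon is far worse than acting greedily. The planner sacrifices reward to reach exceptional states through transitions that only appear to be certain.

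By claim 2, the optimal horizon is asymptotic to $n/\kappa$ when $L_{\rm eval}\gg n$. For five equally likely successors and $\gamma_{\rm eval}$ near one, it is about $n/5.5$. This growth is linear, whereas the horizon used to attain the minimax rate grows as $\sqrt n$ [8].

A longer horizon can also be better. Let $\Omega(\gamma)=\mathbb E_\gamma[\widehat Y-Y]$ be the planner's optimism. By (7), $\ell'(\gamma_{\rm eval})=\gamma_{\rm eval}\Omega'(\gamma_{\rm eval})$. Take $n\ge2$, and let half of the pairs be deterministic and half uniform on $b$ successors. As $b\to\infty$,

$$\Omega(\gamma)\to\frac{\Gamma(1-\gamma/n)^n\,\big(\psi(1)-\psi(1-\gamma/n)\big)}{\Gamma(1-\gamma/n)^n+\Gamma(1-\gamma)} .$$

This limit is positive on $(0,1)$ and tends to zero at $1$. For large $b$, therefore, $\Omega'(\gamma_{\rm eval})<0$ for some $\gamma_{\rm eval}$, and planning beyond the true horizon helps. It steers the agent toward the deterministic actions, whose models are correct.

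## 6. BAYES OPTIMALITY

We next compare horizon reduction with other uses of the data. Call an ensemble *Dirichlet* if $p$, ranked, has the Poisson–Dirichlet law with parameter $\alpha\ge0$. The case $\alpha=0$ means deterministic transitions. We use three standard facts [21]:

- For $\alpha>0$, each transition row is then $\mathrm{Dirichlet}(\alpha/N,\dots,\alpha/N)$.
- Given the pattern of coincidences among $n$ samples, a successor seen $k$ times has expected probability $k/(n+\alpha)$.
- The laws of these patterns, for all $n$, determine the law of the ranked $p$.

**Theorem 4.** *For a Dirichlet ensemble, let $\gamma^*=\gamma_{\rm eval}\,n/(n+\alpha)$.*

1. *For every fixed $A$, no algorithm that maps the rewards and samples to a policy improves on guidance discount $\gamma^*$ by more than $o(1)$ in expected value, as $N\to\infty$.*
2. *We have $\ell'(\gamma)=(\gamma-\gamma^*)\Phi''(\gamma)$. The loss strictly decreases up to $\gamma^*$ and strictly increases after it.*

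*Conversely, consider any unstructured ensemble.*

3. *Suppose that for every $n$ some guidance discount is as good, in the limit, as every planner (1) based on sample counts. Then the ensemble is Dirichlet.*

Together with Theorem 2, this proves the three empirical findings of [1] for Dirichlet ensembles: a monotone training curve, a U-shaped test curve, and an optimal discount that increases with $n$.

PROOF OF THEOREM 4, CLAIM 1. Given the data, the transition rows are independent with mean

$$\overline T=\frac n{n+\alpha}\widehat T+\frac\alpha{n+\alpha}\mathrm{Unif},$$

where $\widehat T$ is the empirical model. Under any data-dependent policy, the true trajectory has the same law as a trajectory of $\overline T$ until it first revisits a state. The probability of a revisit within $k$ steps is at most $A^k$ times that under uniformly random actions. It is therefore at most $A^kk^2/N$.

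Choose $\lambda>0$ with $\mathbb Ee^{\lambda|\xi|}<\infty$. The same comparison gives $\mathbb Ee^{\lambda|R_t|}\le A^{t+1}\mathbb Ee^{\lambda|\xi|}$ for the reward at time $t$ in either process, so $\|R_t\|_2=O(t+1)$. Apply Cauchy–Schwarz, and let $N\to\infty$ and then $k\to\infty$. The two expected values differ by $o(1)$, uniformly over algorithms.

An optimal policy for $(\overline T,\gamma_{\rm eval})$ is thus asymptotically optimal. The uniform part of $\overline T$ adds the same constant to every Bellman backup. Its optimal policies are therefore those of $(\widehat T,\gamma^*)$. □

PROOF OF THEOREM 4, CLAIMS 2 AND 3. Condition on the coincidence pattern and on the Gumbel variables of the observed successors. Let observed successor $i$ have count $k_i$ and conditional expected probability $\bar p_i$. The conditional mean of $Y$ is

$$\overline Y=\sum_i\bar p_iG_i+\Big(1-\sum_i\bar p_i\Big)c_E .$$

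The tilt of a count-based planner is measurable with respect to this conditioning. We may therefore replace $Y$ by $\overline Y$ in (7) and (8). In the Dirichlet case $\overline Y=\frac n{n+\alpha}\widehat Y+\text{const}$, which proves claim 2.

In general, put $\bar v=L_{\rm eval}\log\mathbb Ee^{\gamma_{\rm eval}\overline Y}$, and consider the planner with

$$w_i=\gamma_{\rm eval}\bar p_i,\qquad \hat r=\gamma_{\rm eval}\Big(1-\sum_i\bar p_i\Big)(\bar v+c_E).$$

Then $\bar v$ solves (3), and the planner's law $\overline{\mathbb Q}$ has density proportional to $e^{\gamma_{\rm eval}\overline Y}$. By (8), its test value exceeds that of discount $\gamma$ by $\mathrm{KL}(\mathbb Q_\gamma\|\overline{\mathbb Q})$. If this is zero, comparing the coefficients of $G_i$ gives $\bar p_i=\theta_nk_i$ for a constant $\theta_n>0$.

Suppose that the first $n$ samples agree. By exchangeability, a repeat followed by a new successor is as likely as a new successor followed by a repeat of the first. That is,

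$$n\theta_n\big(1-(n+1)\theta_{n+1}\big)=(1-n\theta_n)\,n\theta_{n+1}.$$

Hence $1/\theta_{n+1}=1/\theta_n+1$, so $\theta_n=1/(n+\alpha)$ with $\alpha=1/\theta_1-1\ge0$. The coincidence patterns have the Dirichlet law, which proves claim 3. □

## 7. RELATED WORK

Bounds that trade a shorter horizon against error appear in [1, 2, 3, 5], and Bhamidipaty et al. [6] give a worst-case safe horizon for inaccurate models. Zurek and Chen tune the horizon without knowing the bias span [7], and obtain minimax rates up to constants [8]. Those results cover MDPs that ours do not, but they do not determine the loss curve. Mannor et al. [12] approximate the bias and variance of plug-in policy evaluation. Smith and Winkler [13] analyze selection bias in a single decision, and Russo and Zou [22] bound it by information measures. To our knowledge, (4) is the first closed-form planning loss for a general class of MDPs at fixed sample size and arbitrary horizon.

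Amit et al. [4] and Arumugam et al. [11] study discounting as a regularizer. Rathnam et al. [9, 10] showed that it equals planning with a Dirichlet posterior mean. That identity, and hence the expression for $\gamma^*$ in Theorem 4, is theirs. We add optimality for the true value, which is nonlinear in the transitions, along with the shape of the curve and the converse. The weights $\bar p_i$ follow Good [19], and the last step of the converse is the classical sufficientness argument [20].

Gumbel rewards are standard in dynamic discrete choice [14], where the shocks are redrawn at each step. Ours are fixed and visible to the planner, which produces the Gamma factors. The tree recursion below is a max-type distributional equation [15], and exponential intensities have been used to solve branching models with selection [16]. The backup (5) is that of risk-sensitive control [18]. At $n=1$ it is the optimistic backup of control as inference [17].

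## 8. CONCLUSION

In large random MDPs, planning loss is a discounted sum of relative entropies. For unstructured ensembles, this identifies the complexity that the horizon controls, the horizon that is best, and the priors under which no other regularizer is needed.

The results are asymptotic and concern expected loss from a fixed start state. They require errors that are independent across pairs. Except for claim 1 of Theorem 4, they also require many actions and rewards satisfying (2), which excludes the two-action, uniform-reward setting of the experiments in [1]. Rates in $N$ and $A$ remain open.

## APPENDIX

## A. PROOF OF THEOREM 1

We may assume $0<\gamma<1$. Unfold the MDP from $s$ into nodes indexed by words $(a_1,j_1,\dots,a_t,j_t)$. In the *tree model*, all nodes are distinct states.

**Lemma 1.** *Fix $A$. On the tree, value iteration from zero converges to a solution of (1), and the maximizing actions are almost surely unique. As $N\to\infty$, $\mathbb EV^\pi(s)$ converges to its value on the tree.*

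PROOF. Let $g_j$ denote either $w_j/\gamma$ or $p_j$. Give each node-action pair a mass $m$ equal to the product of the $g_j$ along the path to the node. At depth $t$ these masses total at most $A^{t+1}$, and they are independent of the noise. A rule that selects one action at each node retains mass at most one at each depth.

Choose $\lambda>0$ with $\mathbb Ee^{\lambda|\xi|}<\infty$. For every rule, Jensen's inequality at depth $t$ gives

$$\sum_{\text{retained}}m|\xi|\le\frac1\lambda\log\Big(1+\sum_{\text{all}}me^{\lambda|\xi|}\Big).$$

The right side has $L^2$ norm $O(t+1)$, uniformly in $N$ and on the tree. Truncating $\widehat V$, the scores or $V^\pi$ at depth $k$ therefore causes an $L^2$ error that vanishes uniformly as $k\to\infty$. In particular, value iteration converges.

Next delete all successors with index $j>b$. Finitely many nodes remain. With probability $1-O(1/N)$ they are distinct states, and we can couple their marks and noise to equal those of the tree. The deletion changes each quantity in $L^1$ by at most a constant times the expected deleted mass. That mass is at most $C_{k,A}\max_x\mathbb E_x\sum_{j>b}g_j+O(1/N)$.

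Let $N$, then $b$, then $k$ tend to infinity. The scores at any finite set of nodes converge in law, jointly with the marks and noise. On the tree, the scores at a node are independent given its type and have densities, so there are no ties. The selected actions therefore converge too. Hence $V^\pi(s)$ converges in law, and in mean because it is bounded in $L^2$. □

We now work on the tree. Put $\eta=(1-\gamma)/4$ and $\theta=(1+\eta)\gamma$, so that

$$\theta<(1+2\eta)\gamma<1-2\eta .$$

All bounds below hold for sufficiently large $A$, with constants independent of $A$. Write $f=f_A$ and $\bar F(u)=\Pr(\xi>u)$. Log-concavity and (2) have three consequences.

- **(a)** Both $Af(u)$ and $A\bar F(u)$ converge locally uniformly to $e^{-u}$ and are at most $Ce^{-u+\eta|u|}$. To see the bound, extend the secant of $\log f$ over $[0,1]$ and integrate.
- **(b)** For $u\le0$ and all $z$, we have $\bar F(u-z)\le e^{(1+\eta)z_+}\bar F(u)$. This holds because the hazard rate $f/\bar F$ is nondecreasing and its value at zero tends to one.
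- **(c)** The negative part of $\max_a\xi_a$ has bounded moments of all orders. The distribution function of this maximum is log-concave and tends to $\exp(-e^{-u})$, so the same secant argument applies.

Write $U=\widehat V(s)$. For an action at $s$, write $U_j=\widehat V(s_j)$ and $Z=\hat r+\sum_jw_jU_j$. Given the mark, the $U_j$ are independent. Given the type of $s$, $U$ is the maximum of $A$ independent copies of $\xi+Z$.

**Lemma 2.** *The quantities $\mathbb E_xe^{(1-2\eta)U_+}$ and $\mathbb E_xe^{(1+2\eta)Z_+}$, and each moment of $U$, are bounded in $A$. At type $x$, $U$ converges in law to $v(x)+G$, and $\mathbb E_xe^Z\to e^{v(x)}$.*

PROOF. We bound the value-iteration iterates and then apply Fatou's lemma. Let $M_k$ be the maximum over types of $\mathbb E_xe^{(1-2\eta)U_+}$ at iteration $k$. At the next iteration, independence and Jensen's inequality give

$$\mathbb E_xe^{(1+2\eta)Z_+}\le CM_k^{\sigma},\qquad \sigma=\frac{(1+2\eta)\gamma}{1-2\eta}<1 .$$

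By (a), for $u\ge0$,

$$\Pr\nolimits_x(U>u)\le\mathbb E_xA\bar F(u-Z)\le Ce^{-(1-\eta)u}\,\mathbb E_xe^{(1+\eta)Z_+}.$$

Thus $M_{k+1}\le1+CM_k^\sigma$, and $M_k$ is bounded.

For the lower tail, compare $U$ with the score of the action that has the largest noise. By (c), the largest $L^d$ norm of $U_-$ over types is at most $C_d$ plus $\gamma$ times its previous value. It too is bounded.

Take a subsequence along which $U$ converges in law at every type. Under the quantile coupling this convergence holds in $L^1$, so $Z$ converges to some $Z_\infty$. By (a) and uniform integrability, $A\Pr_x(\xi+Z>u)\to e^{-u}\mathbb E_xe^{Z_\infty}$. The limit of $U$ is therefore Gumbel with location $\log\mathbb E_xe^{Z_\infty}$. These locations solve (3), so they equal $v$ along every subsequence. □

Now follow $\pi$ under the true transitions. Let $\chi_t$ be the type at time $t$, and let $\mu_t(x,du)$ be the joint law of $\chi_t$ and the planner's value at that state.

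**Lemma 3.** *On the event $\chi_t=x$, the mark and successor values of the selected action have a density $H_t(x,Z)$ with respect to their law for an ordinary action of type $x$. There is a constant $C$ such that $H_t(x,z)\le Ce^{(1+\eta)z_+}$ for all $t$. As $A\to\infty$, locally uniformly in $z$,*

$$H_t(x,z)-\Pr(\chi_t=x)\,e^{z-v(x)}\to0 .$$

PROOF. Let $F_x$ be the distribution function of $\xi+Z$. At a root of type $x$, the joint density of $U=u$ and the selected action's data is $Af(u-Z)F_x(u)^{A-1}$. Given $U=u$, those data therefore have density $k_x(u,Z)$, where

$$k_x(u,z)=\frac{f(u-z)}{\mathbb E_xf(u-Z)} .$$

Earlier decisions depend on the current subtree only through its value. The same conditional law thus applies at every time, and $H_t(x,z)=\int k_x(u,z)\,\mu_t(x,du)$.

Let $C_t$ be the least constant such that, for all $x$,

$$\mu_t(x,du)\le C_te^{\theta u_+}\Pr\nolimits_x(U\in du).$$

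Then $C_0\le1$. Choose $M$ with $\Pr_x(Z\ge-M)\ge1/2$ for all $x$ and all large $A$. Fix $h\ge M$, and split the integral defining $H_t$ into three parts.

*The range $|u|\le h$.* By (a) and Lemma 2, $A\,\mathbb E_xf(u-Z)\to e^{v(x)-u}$ uniformly on this range. Hence $k_x(u,z)\le B_he^{(1+\eta)z_+}$ for a constant $B_h$. Also $k_x(u,z)\to e^{z-v(x)}$, uniformly for bounded $z$.

*The range $u>h$.* By (a), this part is at most

$$C_t\int_h^\infty e^{\theta u}Af(u-z)\,du\le CC_t\,e^{-(1-\eta-\theta)h}\,e^{(1+\eta)z_+}.$$

*The range $u<-h$.* Let $U'$ be the maximum of $A-1$ independent scores. This part is at most

$$C_tA\Pr(U'<\xi+z<-h)\le C_t\,\mathbb E\big[A\bar F(U'-z);\,U'<-h\big].$$

On the event $U'<-h$, property (b) and the choice of $M$ give

$$\bar F(U'-z)\le e^{(1+\eta)(z_++M)}\bar F(U'+M)\le Ce^{(1+\eta)z_+}\big(1-F_x(U')\big).$$

The variable $1-F_x(U')$ is the minimum of $A-1$ independent uniforms, so $A(1-F_x(U'))$ has second moment at most $2$. Moreover, $\Pr(U'<-h)\le\Pr_x(U<-h)^{1/2}$. By Cauchy–Schwarz, this part is at most $CC_t\Pr_x(U<-h)^{1/4}e^{(1+\eta)z_+}$.

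Adding the three parts gives

$$H_t(x,z)\le(B_h+\delta_hC_t)\,e^{(1+\eta)z_+}, \tag{10}$$

where $\delta_h\to0$ as $h\to\infty$, uniformly in $A$.

The law at the next step is

$$\mu_{t+1}(x',du)=\sum_x\mathbb E_x\Big[H_t(x,Z)\sum_jp_j\mathbf 1\{x_j=x',\,U_j\in du\}\Big].$$

In the $j$th term, use $Z_+\le B+\gamma(U_j)_++\sum_{i\ne j}w_i(U_i)_+$, and integrate out the other successors by Lemma 2. This gives $C_{t+1}\le C'(B_h+\delta_hC_t)$, with $C'$ independent of $h$. Choosing $h$ with $C'\delta_h\le1/2$ shows that $C_t$ is bounded. Then (10) is the asserted bound on $H_t$.

Finally, the range $|u|>h$ contributes at most $\delta_hC_te^{(1+\eta)z_+}$ to $H_t$. Its $\mu_t$-mass is at most $C_t\mathbb E_x[e^{\theta U_+};|U|>h]$. Both quantities vanish as $h\to\infty$, uniformly in $A$. The convergence on $|u|\le h$ completes the proof. □

**Proof of Theorem 1.** For the action selected at time $t$, put

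$$\Delta_t=\hat r-r+\sum_j(w_j-\gamma_{\rm eval}p_j)U_j .$$

Its true reward is the current value minus $\hat r-r+\sum_jw_jU_j$. The expected next value is $\mathbb E\sum_jp_jU_j$. The values along the trajectory are bounded in $L^1$ because $C_t$ is bounded, so the discounted sum telescopes:

$$\mathbb EV^\pi(s)=\mathbb E_xU-\sum_{t\ge0}\gamma_{\rm eval}^t\,\mathbb E\Delta_t .$$

Lemmas 2 and 3 and Hölder's inequality make the integrands defining $\mathbb E\Delta_t$ uniformly integrable, uniformly in $t$. In the limit, the selected action at type $x$ has law $\mathbb Q_x$, with $U_j=v(x_j)+G_j$. By induction, the law of $\chi_t$ converges to $K^t(x,\cdot)$. Dominated convergence in $t$ yields

$$\lim\mathbb EV^\pi(s)=v(x)+c_E-\big[(I-\gamma_{\rm eval}K)^{-1}\varepsilon\big](x),$$

where

$$\varepsilon(x)=\mathbb E_{\mathbb Q_x}\Big[\hat r-r+\sum_j(w_j-\gamma_{\rm eval}p_j)\big(v(x_j)+G_j\big)\Big].$$

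For the planner that knows the truth, $\varepsilon=0$. This proves the first identity in (4). Subtracting the log-densities of $\mathbb Q_x$ and $\mathbb Q^*_x$ gives $D=\varepsilon+(I-\gamma_{\rm eval}K)(v^*-v)$, which proves the second. □

## B. PROOF OF THEOREM 3

Call a sample *unanimous* if all $n$ draws hit the same successor. Superscripts $1$ and $0$ denote moments under $\mathbb Q_\gamma$ conditional on unanimity and on its complement.

Given unanimity at index $j$, we have $\widehat Y=G_j$. The tilt multiplies the probability of every such mark by the same factor $\Gamma(1-\gamma)\sim L$, so $p_j$ has conditional mean $\rho_n$. Hence

$$\mathbb E^1\widehat Y=L+O(1),\quad \mathbb E^1Y=\rho_nL+O(1),\quad \operatorname{Var}^1\widehat Y=L^2+O(1),\quad \operatorname{Cov}^1(\widehat Y,Y)=\rho_n\operatorname{Var}^1\widehat Y. \tag{11}$$

On the complement, $1-\gamma\hat p_j\ge1/n$ for all $j$.

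**Proof of claim 1.** For fixed $n$, the tilt weights and second moments on the complement stay bounded as $\gamma\to1$. The tilted probability of unanimity therefore tends to one. By (7) and (11),

$$\ell'(\gamma)=\big(1-\gamma_{\rm eval}\rho_n+o(1)\big)L^2,$$

uniformly in $\gamma_{\rm eval}$. This is positive beyond a fixed horizon, which bounds $L^*$.

By Jensen's inequality, $\Phi(\gamma)$ and $\Phi^*(\gamma)$ lie between $0$ and $\log\Gamma(1-\gamma)\le\log L$. The two statements about the loss now follow from (6) and (11). □

**Proof of claim 2.** Let $p_{\max}=\max_jp_j$, and let $\Sigma=\sum_jp_jG_j^2-Y^2$ be the variance of $(G_j)$ under $p$. The mean and variance formulas of Section 3 show that

$$\beta(\gamma)=\mathbb E\big[\Sigma\,e^{\gamma Y-\Phi^*(\gamma)}\big].$$

Define

$$\Lambda(a,c)=\log\mathbb E\big[e^{a\widehat Y+cY};\text{ not unanimous}\big]=\log\mathbb E\Big[\prod_j\Gamma(1-a\hat p_j-cp_j);\text{ not unanimous}\Big].$$

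We need its derivatives of order at most two at $c=0$, for $a\in[0,1]$.

The event $\max_j\hat p_j>(1+p_{\max})/2$ has exponentially small probability. On its non-unanimous part, the integrand and these derivatives are at most polynomial in $n$, so that part is negligible. Elsewhere the integrand is smooth in $\hat p$, with uniformly bounded derivatives.

Expand about $p$. The third and fourth central moments of $\hat p$ are $O(n^{-2})$, and the quadratic term is $a^2\mathbb E[\Sigma e^{(a+c)Y}]/(2n)$. Consequently the required derivatives of $\Lambda$ agree, up to a uniform $O(n^{-2})$, with those of

$$\Phi^*(a+c)+\frac{a^2\beta(a+c)}{2n}.$$

Put $\Theta=\gamma\widehat Y-\gamma_{\rm eval}Y$, so that $\ell'(\gamma)=\operatorname{Cov}_\gamma(\widehat Y,\Theta)$. Applying $\partial_a(\gamma\partial_a-\gamma_{\rm eval}\partial_c)$ at $(\gamma,0)$ gives

$$\operatorname{Cov}^0(\widehat Y,\Theta)=(\gamma-\gamma_{\rm eval})\big(\Phi^{*\prime\prime}(\gamma)+O(n^{-1})\big)+\frac{\gamma_{\rm eval}}n\big(\beta(\gamma)+\gamma\beta'(\gamma)\big)+O(n^{-2}). \tag{12}$$

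Here $\Phi^{*\prime\prime}(\gamma)=\sum_jp_j^2\psi'(1-\gamma p_j)$ and $\beta$ are smooth and positive on $[0,1]$. We also have $\beta'\ge0$. Indeed, $\psi'(1-\gamma p)$ increases with $\gamma$. Each squared difference in $\beta$ is nondecreasing in $\gamma$, because $p\psi'(1-\gamma p)$ increases with $p$. This proves the bounds on $\kappa$.

Let $\phi$ be the tilted probability of unanimity. Then

$$\ell'(\gamma)=(1-\phi)\operatorname{Cov}^0(\widehat Y,\Theta)+\phi\operatorname{Cov}^1(\widehat Y,\Theta)+\phi(1-\phi)(\mathbb E^1\widehat Y-\mathbb E^0\widehat Y)(\mathbb E^1\Theta-\mathbb E^0\Theta).$$

Suppose that $L>n^2$ and that $n$ is large. Since $\gamma-\gamma_{\rm eval}>-n^{-2}$, expression (12) is positive. The other two terms are nonnegative by (11), because $\rho_n\le p_{\max}<1$ and the expansion of $\Lambda$ bounds the means under $\mathbb E^0$. So $\ell'>0$ in this range.

If $L\le n^2$, then $\phi$ is exponentially small and $\ell'$ itself satisfies (12). In particular $\ell'(0)<0$. Every minimizer is therefore a zero of an expression of the form (12). This forces $\gamma^*-\gamma_{\rm eval}=O(1/n)$. Substituting back gives $\gamma^*=\gamma_{\rm eval}-\kappa/n+O(n^{-2})$, which is (9). □
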